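# THE LIMITS OF LÉVY INTERPOLATION IN OPTIMAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gittins index of a Bayesian bandit with discount factor $\gamma$ can be approximated by interpolating the rewards with a conditional Lévy process, discounted at the matching rate $-\log\gamma$. We determine the error that remains when the continuous-time problem is solved exactly. For a regular exponential family without negative jumps and a fixed conjugate prior, the error vanishes as $\gamma\to1$ if the rewards are Gaussian, and diverges otherwise. For exponential rewards, we find its exact order uniformly over prior shapes $a\ge2$ and discount factors $\gamma\ge1/2$. We then evaluate the resulting policy on infinitely many alternatives with a common conjugate prior of weight $n$. As $\gamma\to1$, the fraction of the optimal reward that it earns tends to $2n/(2n+1)$ for Gaussian rewards, $n/(n+1)$ for Poisson rewards, and zero for exponential rewards.

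## 1 INTRODUCTION

We study a decision-maker who repeatedly samples one of several alternatives with unknown means, and wishes to maximize the total discounted reward. The Gittins index policy is optimal for this problem (Gittins et al. 2011), but the index is hard to compute. For Gaussian rewards, it is commonly replaced by the index of a Brownian motion with unknown drift (Chang and Lai 1987; Brezzi and Lai 2002). Ding and Ryzhov (2013, 2016) carried this idea to exponential and Poisson rewards. They interpolate the rewards by a gamma or Poisson process, and describe the resulting index through a free-boundary partial integro-differential equation (PIDE).

In the Gaussian case, the substitution is well supported. Yao (2006) showed that it overestimates the index, gave a heuristic correction, and asked about corrections for other distributions. The expansions of Chang and Lai (1987) and Russo (2021) together imply that the error vanishes as $\gamma\to1$. Other related work treats different questions. Burnetas and Katehakis (2003) and Lattimore (2016) approximate finite-horizon indices in discrete time. Pérez and Yamazaki (2023) and Noba et al. (2026) compare discrete and continuous decisions for Lévy processes with known laws, as decisions become frequent at a fixed discount rate.

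In this paper, we ask how accurate the interpolation would be if the PIDE were solved without error. Let $G$ be the true index, $\tilde G$ the interpolated index at the matching discount rate, and $H=1/(1-\gamma)$. We obtain three results.

First, we extend the expansion of Chang and Lai to every regular exponential family of Lévy processes without negative jumps, under a fixed conjugate prior. It follows that $\tilde G-G\to\infty$ as $\gamma\to1$ for every non-Gaussian family in this class.

Second, for exponential rewards with a gamma prior of shape $a\ge2$, and for $\gamma\ge1/2$, we show that $(\tilde G/G)^a-1$ is within absolute constant factors of $1+(\log H)/a$.

Third, we show that the error affects decisions. With an unlimited supply of alternatives sharing one conjugate prior, the policy based on $\tilde G$ is not asymptotically optimal in the Gaussian, Poisson or exponential model, and we find its asymptotic efficiency in each.

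## 2 LEARNING WITH INTERPOLATED REWARDS

Section 2.1 describes the reward models and collects some elementary estimates. Section 2.2 puts the two indices in a common form.

### 2.1 Conditional Lévy Processes

Let $X$ be a nondeterministic Lévy process without negative jumps under $\mathbb P_0$. We assume that the family it generates is *regular*, meaning that $\{\theta:\mathbb E_0e^{\theta X_1}<\infty\}$ is an open interval $(-\infty,\bar\theta)$. Put $m=\mathbb E_0X_1$ and $\psi(\theta)=\log\mathbb E_0e^{\theta(X_1-m)}$. Define $\mathbb P_\theta$ by the density process
$$\ell_t(\theta)=\exp\{\theta(X_t-mt)-t\psi(\theta)\}.$$
The discrete rewards $X_j-X_{j-1}$ then have mean $\mu(\theta)=m+\psi'(\theta)$. Both $\psi$ and $\mu$ tend to infinity as $\theta\uparrow\bar\theta$.

The conjugate prior with mean $m$ and weight $n>0$ is $\pi(d\theta)=Z^{-1}e^{-n\psi(\theta)}d\theta$. Expectations without a subscript are taken under this prior. There are three main examples.

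- *Gaussian:* rewards have variance $\sigma^2$, and $\mu\sim\mathcal N(m,\sigma^2/n)$.
- *Gamma-Poisson:* the rate is $\mathrm{Gamma}(a,b)$, so $n=b$ and $m=a/b$.
- *Gamma-exponential:* the rate $\lambda=1/\mu$ is $\mathrm{Gamma}(a,b)$ with $a>1$, so $n=a-1$ and $m=b/(a-1)$.

The Kullback–Leibler divergence per unit time is
$$K(\theta,\theta')=\psi(\theta')-\psi(\theta)-(\theta'-\theta)\psi'(\theta).$$
For $x\ge0$, let $\theta[x]\ge0$ solve $\psi(\theta)=x$, and put $\mu[x]=\mu(\theta[x])$.

If $\Pi$ is the Lévy measure, then $\psi''(\theta)=\sigma^2+\int_0^\infty z^2e^{\theta z}\Pi(dz)$ is nondecreasing. Hence $(\psi')^2\le2\psi\psi''$ for $\theta>0$, so $\psi'/\sqrt\psi$ is nondecreasing there. For $0\le x<y$, we obtain
$$\frac{\psi'(\theta[x])}{\psi'(\theta[y])}\le\sqrt{\frac xy},\qquad K(\theta[y],\theta[x])\ge K(\theta[x],\theta[y])\ge(\sqrt y-\sqrt x)^2.\tag{1}$$
The middle inequality uses the monotonicity of $\psi''$. The last follows from the first, since $K(\theta[x],\theta[y])=\int_x^y\{1-\psi'(\theta[x])/\psi'(\theta[u])\}du$. Chernoff's bound now gives
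$$\begin{aligned}\mathbb P_\theta(X_t>t\mu[y])&\le e^{-t(\sqrt y-\sqrt x)^2}&&(\theta\le\theta[x]),\\ \mathbb P_\theta(X_t\le t\mu[x])&\le e^{-t(\sqrt y-\sqrt x)^2}&&(\theta\ge\theta[y]).\end{aligned}\tag{2}$$
Finally, on $\{\theta>0\}$ the variable $\psi(\theta)$ has prior density $e^{-nx}/(Z\psi'(\theta[x]))$. Thus, for $x\ge1$,
$$\mathbb E[\mu-m;\theta>\theta[x]]=\frac{e^{-nx}}{nZ},\qquad\pi(\theta>\theta[x])\le Ce^{-nx}.\tag{3}$$
The letters $C$ and $k$ denote positive constants that may change between occurrences. They never depend on $\gamma$, and in Section 4 they are absolute.

### 2.2 Review of the Two Indices

Put $c=-\log\gamma$. For a possibly randomized stopping time $\tau>0$, let
$$N_\tau(\theta)=\mathbb E_\theta(1-e^{-c\tau}).$$
The *reward rate* of $\tau$ is $\mathbb E[\mu N_\tau]/\mathbb E[N_\tau]$. The interpolated index $\tilde G$ is the supremum of this rate over all $\tau$. The true index $G$ is its supremum over $\tau\in\{1,2,\dots,\infty\}$. Indeed, $X_t$ is sufficient for $\theta$, so the path between integer times gives such rules nothing beyond randomization. In particular, $m\le G\le\tilde G$.

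Any $\tau$ can be rounded. Choose $\nu\in\{\lfloor\tau\rfloor+1,\lfloor\tau\rfloor+2\}$ at random so that $\mathbb E[\gamma^\nu\mid\tau]=\gamma^{\tau+1}$. Then
$$N_\nu=1-\gamma+\gamma N_\tau.\tag{4}$$

For a retirement reward $R>m$, let $\theta_R$ solve $\mu(\theta)=R$, and define
$$I(R)=\psi(\theta_R),\qquad\Lambda(R)=\frac{\mathbb E(R-\mu)^+}{\mathbb E(\mu-R)^+}.$$
Both functions are continuous and increasing. Let $\rho_+$ and $\rho_-$ be the probability measures proportional to $(\mu-R)^+\pi$ and $(R-\mu)^+\pi$, with expectations $\mathbb E_\pm$. Since $\mathbb E(R-\mu)^+\ge R-m$, we have $\rho_-\le\pi$ on $\{\theta\ge0\}$. By definition,
$$\tau\text{ has reward rate greater than }R\iff\mathbb E_+N_\tau/\mathbb E_-N_\tau>\Lambda(R).\tag{5}$$
An integer-valued rule has $1-\gamma\le N_\tau\le1$, so
$$\Lambda(G)\le H.\tag{6}$$
This is the perfect-information bound used by Gutin and Farias (2016) and Russo (2021).

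## 3 THE INTERPOLATED INDEX OVER LONG HORIZONS

In discrete time, rejecting an ordinary alternative takes a full period. In continuous time, the effective cost is only $1/I(R)$ periods. We make this precise with two bounds. The first adapts the sample-size inequality of Wald (1947), also used by Lai and Robbins (1985).

**Proposition 1** For every $\tau$, $\theta$, $\theta'$ and $0<\varepsilon<1$,
$$(1-\varepsilon)N_\tau(\theta')\le N_\tau(\theta)\{K(\theta,\theta')/c+\log(1/\varepsilon)\}.\tag{7}$$
Let $\bar K(R)=\iint K(\theta,\theta')\rho_-(d\theta)\rho_+(d\theta')$. For $m<R<\tilde G$,
$$(1-\varepsilon)\Lambda(R)\le\bar K(R)/c+\log(1/\varepsilon).\tag{8}$$

*Proof.* Let $\zeta$ be an independent exponential time of rate $c$. Put $L=\ell_{\tau\wedge\zeta}(\theta')/\ell_{\tau\wedge\zeta}(\theta)$ and $f(x)=x-1-\log x\ge0$. Optional stopping, conditionally on $\zeta$, gives
$$\mathbb E_\theta f(L)=K(\theta,\theta')\,\mathbb E_\theta(\tau\wedge\zeta)=K(\theta,\theta')N_\tau(\theta)/c.$$
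The event $\{\tau>\zeta\}$ has probability $N_\tau(\theta)$, and on it $L$ has conditional mean $x=N_\tau(\theta')/N_\tau(\theta)$. Jensen's inequality gives $f(x)\le K(\theta,\theta')/c$. Since $f(\varepsilon x)\ge0$, we also have $(1-\varepsilon)x\le f(x)+\log(1/\varepsilon)$. This proves (7).

Average (7) over $\theta'\sim\rho_+$, divide by the averaged factor in braces, and average over $\theta\sim\rho_-$. Convexity of $1/x$ and (5) give (8). ∎

The second bound combines two of Wald's one-sided sequential tests. One rejects ordinary alternatives quickly, and the other handles the rare close calls.

**Proposition 2** Let $\theta_0\le\theta_1=\theta_R<\theta_*$, and let $w_0,w_1>0$ satisfy $w_0+w_1<1$. There is a stopping time $\tau$ with
$$\begin{aligned}\mathbb E_+N_\tau&\ge(1-w_0-w_1)\,\rho_+(\theta\ge\theta_*),\\ \mathbb E_-N_\tau&\le c\left\{\frac{\log(1/w_0)}{K(\theta_0,\theta_*)}+\rho_-(\theta>\theta_0)\frac{\log(1/w_1)}{K(\theta_R,\theta_*)}\right\}.\end{aligned}$$

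*Proof.* Let $\tau_i$ be the first time that $\ell_t(\theta_i)/\ell_t(\theta_*)\ge1/w_i$, and take $\tau=\tau_0\wedge\tau_1$. If $\theta\ge\theta_*$, convexity of $\psi$ makes this ratio a $\mathbb P_\theta$-supermartingale, so $\mathbb P_\theta(\tau_i<\infty)\le w_i$.

If $\theta\le\theta_i$, the logarithm of the ratio is a Lévy process with no positive jumps and mean at least $K(\theta_i,\theta_*)$ per unit time. It cannot overshoot, so Wald's identity gives $\mathbb E_\theta\tau_i\le\log(1/w_i)/K(\theta_i,\theta_*)$. The result follows from $\mathbb P_\theta(\tau=\infty)\le N_\tau(\theta)\le c\,\mathbb E_\theta\tau$. ∎

The two bounds agree for large $R$.

**Theorem 1** Fix a family and a prior as in Section 2.1. As $\gamma\to1$, both indices tend to infinity, and
$$\Lambda(\tilde G)\sim H\,I(\tilde G),\qquad\text{whereas}\qquad\Lambda(G)\sim H.$$

*Proof.* We first let $R\to\infty$ and write $I=I(R)$. Under $\rho_+$, the variable $x=\psi(\theta)-I$ has density proportional to $e^{-nx}g(x)$, where $g(x)=1-\psi'(\theta_R)/\psi'(\theta[I+x])$. The function $g$ is increasing, and by (1) it lies between $1-(1+x/I)^{-1/2}$ and $1$. Therefore
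$$e^{-nt}\le\rho_+(x\ge t)\le CIe^{-nt},\qquad\mathbb E_+\psi=I+O(\log I).\tag{9}$$

*Upper bound.* Since $\theta/\psi(\theta)\to0$ as $\theta\uparrow\bar\theta$, we have $\mathbb E_+\theta=o(I)$. Also, $\mathbb E_-[(1+|\theta|)|\psi'|]$ is bounded in $R\ge m+1$. On $\theta>0$, this follows from $\rho_-\le\pi$ and integration by parts. On $\theta<0$, we use $d\rho_-/d\pi\le1+|\psi'|$, the bound $|\psi'|\le\psi''(0)|\theta|$, and the exponential tail of $\pi$.

For $\theta'>0$ we have $K(\theta,\theta')\le\psi(\theta')+(\theta'+|\theta|)|\psi'(\theta)|$. Thus $\bar K(R)\le(1+o(1))I$. By (3), $\Lambda(R)/I\to\infty$, so (8) shows that $\tilde G$ is finite.

*Lower bound.* Fix a small $\varepsilon>0$. Apply Proposition 2 with $\theta_0=\theta[\sqrt I]$, $\theta_*=\theta[I+\varepsilon]$ and $w_1=\varepsilon^2$. By (1) and (3),
$$K(\theta_0,\theta_*)\ge(1-o(1))I,\qquad K(\theta_R,\theta_*)\ge\frac{\varepsilon^2}{4(I+\varepsilon)},\qquad\rho_-(\theta>\theta_0)\le Ce^{-n\sqrt I}.$$
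For fixed $w_0$, it follows that, uniformly in $c$,
$$\mathbb E_+N_\tau\ge(1-w_0-\varepsilon^2)e^{-n\varepsilon},\qquad\mathbb E_-N_\tau\le(1+o(1))\frac{c\log(1/w_0)}{I}.$$
With $w_0=e^{-\varepsilon}$, the ratio in (5) is at least $(1-O(\varepsilon)-o(1))I/c$. With $w_0=\varepsilon$ and $\gamma\ge1/2$, the rounded rule (4) has ratio at least $(1-O(\varepsilon)-o(1))H$.

Now let $\gamma\to1$, so that $cH\to1$. Using the rounded rule at any fixed large $R$ shows that $G\to\infty$. At $R=G$ and $R=\tilde G$, criterion (5) gives the two lower bounds. The upper bounds follow from (6), and from (8) with $R\uparrow\tilde G$. Finally, let $\varepsilon\to0$. ∎

For Brownian motion, the first relation in Theorem 1 is equivalent to the expansion of Chang and Lai (1987); see equation (10) of Yao (2006). Its consequences change once jumps are present.

**Corollary 1** In the setting of Theorem 1, $\tilde G-G\to0$ if the rewards are Gaussian, and $\tilde G-G\to\infty$ otherwise. In particular,
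$$\begin{aligned}\tilde G-G&=\frac1b\log\frac{\log H}{b}+o(1)&&\text{(gamma-Poisson)},\\ \tilde G/G&\sim\left(\frac{\log H}{a}\right)^{1/a}&&\text{(gamma-exponential)}.\end{aligned}$$

*Proof.* Suppose that $\Pi\ne0$. Theorem 1 gives $\log\Lambda(\tilde G)-\log\Lambda(G)\to\infty$, so it suffices to bound the derivative
$$(\log\Lambda)'(R)=\frac{\mathbb P(\mu<R)}{\mathbb E(R-\mu)^+}+\frac{\mathbb P(\mu>R)}{\mathbb E(\mu-R)^+}$$
for large $R$. The first term is at most $1/(R-m)$.

The function $\psi''$ is log-convex and $\psi'''(0)>0$. Hence $\psi''(s)\le e^{-k(\theta-s)}\psi''(\theta)$ for $0\le s\le\theta$. Integrating gives $I'(R)=\psi'(\theta_R)/\psi''(\theta_R)\le1/k$. By (3),
$$\mathbb P(\mu>R)\le\frac{e^{-nI(R)}}{nZ(R-m)},\qquad\mathbb E(\mu-R)^+\ge\frac{e^{-nI(R+1)}}{nZ(R+1-m)}.$$
Here the second inequality uses $\mu-R\ge(\mu-m)/(R+1-m)$ on $\{\mu\ge R+1\}$. Thus the second term is bounded as well.

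For the three main examples, direct integration gives the following equivalents as $R\to\infty$, where $z=\sqrt n(R-m)/\sigma$.

| Model | $\Lambda(R)$ | $I(R)$ | $\mathbb E[\mu-R\mid\mu>R]$ |
|---|---|---|---|
| Gaussian | $\sqrt{2\pi}\,z^3e^{z^2/2}$ | $R^2/(2\sigma^2)$ | $\sigma^2/(nR)$ |
| Gamma-Poisson | $\Gamma(a)(bR)^{2-a}e^{bR}$ | $R$ | $1/b$ |
| Gamma-exponential | $(a-1)\Gamma(a+1)(R/b)^a$ | $\log R$ | $R/(a-1)$ |

By Theorem 1, $I(\tilde G)$ is equivalent to $(\log H)/n$, $(\log H)/b$ and $(\log H)/a$, respectively. The relation $\Lambda(\tilde G)/\Lambda(G)\sim I(\tilde G)$ then yields the two displayed formulas. In the Gaussian case it yields $\tilde G-G\sim\sigma\log\log H/\sqrt{2n\log H}$. ∎

We note one consequence for the stopping boundary $m^*(a)$ of the gamma-exponential PIDE, which appears concave in the experiments of Ding and Ryzhov (2013) at $c=0.05$. For fixed $a$ and $R$, Theorem 1 shows that $m^*(a)$ has order $(H\log H)^{-1/a}$. Hence $m^*(3)<m^*(4)/2$ for small $c$, and the boundary is then not concave on $[2,4]$.

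## 4 UNIFORM ERROR BOUNDS FOR EXPONENTIAL REWARDS

Corollary 1 keeps the prior fixed. In the gamma-exponential model, we can let the knowledge state and the discount factor vary together. We write $\asymp$ for equality up to absolute constant factors.

**Theorem 2** Consider the gamma-exponential model.

(i) For all $a>1$, $b>0$ and $0<\gamma<1$, we have $0\le b/G-b/\tilde G\le2$.

(ii) Uniformly over $a\ge2$, $b>0$ and $1/2\le\gamma<1$,
$$\left(\frac{\tilde G}{G}\right)^a-1\asymp1+\frac{\log H}{a}.$$

Part (i) turns the interpolated index into a two-sided bound on the true one. Part (ii) shows that the relative error has order $1/a$ while $\log H=O(a)$, and describes its growth beyond that range.

Both indices are proportional to $b$, so we set $R=1$ throughout this section. Define
$$\beta(a)=b/G,\qquad\tilde\beta(a)=b/\tilde G,$$
so that $0<\tilde\beta(a)\le\beta(a)\le a-1$.

Let $U(a,b)=\sup_\tau\mathbb E[(\mu-1)N_\tau]$, where $\tau=0$ is allowed. Let $V(a,b)$ be the same supremum over integer-valued rules. These functions are positive exactly when $b>\tilde\beta(a)$ and $b>\beta(a)$, respectively. The law of $(X/b,\mu/b)$ does not depend on $b$. Thus $U$ and $V$ are suprema of affine functions of $b$ with slopes in $[0,1/(a-1)]$, and in particular are convex.

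One observation changes $(a,b)$ to $(a+1,b\xi)$, where $\xi$ has density $ax^{-a-1}$ on $x>1$. The best discrete value with at least one observation is
$$Q(a,b)=(1-\gamma)(m-1)+\gamma\,\mathbb EV(a+1,b\xi).\tag{10}$$
It is continuous and strictly increasing in $b$, and vanishes at $\beta(a)$.

### 4.1 An Upper Bound on the Error

**Proposition 3** For $a>1$, we have $\tilde\beta(a+1)\le\tilde\beta(a)+1$ and $\beta(a)\le(1+1/a)\tilde\beta(a+1)$.

Since $\tilde\beta(a+1)\le a$, this proves Theorem 2(i).

*Proof.* For a fixed rule $\tau$, put $J(b)=\int_0^\infty N_\tau\lambda^{a-2}e^{-b\lambda}d\lambda$. The reward rate of $\tau$ is $-J/J'$ at $(a,b)$ and $-J'/J''$ at $(a+1,b)$. With $q(b)=-bJ'/J$, we therefore have, for every $b$,
$$q(b)\ge\tilde\beta(a),\qquad\tilde\beta(a+1)\le-\frac{bJ''}{J'}=q+1-\frac{bq'}q.$$
Choose $\tau$ with $q(1)\le\tilde\beta(a)+\varepsilon$. There is a first $b\ge1$ at which $bq'/q\ge-\varepsilon$, since otherwise $q$ would tend to zero. At that point $q(b)\le q(1)$. Letting $\varepsilon\to0$ proves the first inequality.

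For the second, put $b=\tilde\beta(a+1)$, $m=b/(a-1)$ and $F(x)=\mathbb EU(a+1,x\xi)$. If $b'>b$, some rule $\tau$ satisfies
$$\int_0^\infty(1-\lambda)N_\tau\lambda^{a-1}e^{-b'\lambda}d\lambda>0.$$
For $0\le t\le1$ and $x\ge0$, the factor $\lambda^{t-1}e^{x(1-\lambda)}$ is at least one on $\lambda<1$ and at most one on $\lambda>1$. Inserting it shows that $\tau$ has positive value at every state $(a+t,b'+x)$.

Start at $(a,b')$ and apply $\tau$ repeatedly to fresh increments, until a repetition ends at or after time $1$. Each repetition has positive conditional value, and the combined rule never stops before time $1$. Hence $(1-\gamma)(b'/(a-1)-1)+\gamma F(b')>0$. Letting $b'\downarrow b$ gives the first inequality in
$$(1-\gamma)(1-m)\le\gamma F(b)\le m/a.\tag{11}$$
The second follows from $U(a+1,x)\le(x-b)^+/a$.

Since $U(a+1,\cdot)$ vanishes below $b$, we have $F(x)=(x/b)^aF(b)$ for $x\le b$. Convexity then gives $F(\kappa b)\ge2F(b)$ for $\kappa=1+1/a$. By (4), at any state with mean $m'$ we have $V\ge(1-\gamma)(m'-1)+\gamma U$. Using this in (10), and then applying (11) twice,
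$$\begin{aligned}Q(a,\kappa b)&\ge(1-\gamma^2)(\kappa m-1)+2\gamma^2F(b)\\&\ge(1-\gamma)\{(1+\gamma)m/a-(1-\gamma)(1-m)\}\ge0.\end{aligned}$$
Thus $\beta(a)\le\kappa b$. ∎

### 4.2 A Lower Bound on the Error

A single extra opportunity to stop already produces a relative error of order $1/a$.

**Proposition 4** There is an absolute constant $\delta>0$ such that $\tilde\beta(a)\le(1-\delta/a)\beta(a)$ whenever $a\ge2$ and $\gamma\ge1/2$.

*Proof.* Put $b=\beta(a)$, $m=b/(a-1)\le1$, $D=a-b\ge1$ and $\varphi=V(a+1,\cdot)$.

We use the known fact that $V$ does not increase when $a$ is raised by one at a fixed mean (see Gittins and Wang 1992; Yu 2011). Here it follows by value iteration. One observation multiplies the mean by $(a-1)\xi/a$, and these factors decrease in convex order with $a$ because they have mean one and their quantile functions cross once. Consequently, $\varphi$ vanishes on $(0,b+m]$.

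By (10), $\mathbb E\varphi(b\xi)=(e^c-1)(1-m)$. For $\kappa=1-\delta/a$ with $0<\delta\le1/2$, it follows that
$$Q(a,\kappa b)=(1-\gamma)\{\kappa m-1+\kappa^a(1-m)\}\ge-(1-\gamma)\delta D/a.\tag{12}$$

Start from $(a,\kappa b)$, and allow the rule attaining (12) to stop also at a time $s\in(0,1)$. Write $t=1-s$ and $b_s=\kappa b+X_s$. The value of continuing at time $s$ is
$$W(b_s)=(1-\gamma^t)\left(\frac{b_s}{a+s-1}-1\right)+\gamma^t\,\mathbb E\varphi(b_s\xi'),$$
where the expectation is over $\xi'$, with $1/\xi'\sim\mathrm{Beta}(a+s,t)$. Log-convexity of $\Gamma$ gives $\Gamma(a+s)\ge(a-1)^s\Gamma(a)$. The density of $\xi'$ relative to that of $\xi$ therefore satisfies
$$\frac{\Gamma(a)(x-1)^{-s}}{\Gamma(a+s)\Gamma(t)}\le\frac{t\,y^{-s}}{\Gamma(1+t)},\qquad y=(a-1)(x-1).$$

Put $Y=(a-1)(\xi-1)$, so that $b\xi=b+mY$. The convex function $\varphi(b+my)$ is a positive mixture of the functions $(y-j)^+$ with $j\ge1$. Under the law of $Y$ weighted by $(Y-j)^+$, the event $\{Y>j+1\}$ has probability $(1+au)(1+u)^{-a}$, where $u=1/(a-1+j)\le1/a$. This probability is at least $2/e$. Hence
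$$\mathbb E\varphi(b\xi')\le t\,\frac{1-(2/e)(1-2^{-s})}{\Gamma(1+t)}\,\mathbb E\varphi(b\xi).$$
As $s\to1$, the fraction tends to $1-1/e<2/3$. Fix an absolute $s<1$ for which it is at most $2/3$.

Let $d=1-b/(a+s-1)$, so that $d\ge\max\{1-m,\,sD/a\}$. Since $c\le\log2$, we have $e^c-1\le c/\log2$. The function $W$ is increasing, so on $\{b_s\le b\}$,
$$\gamma^sW(b_s)\le-\gamma\,c\,t\,d\left(1-\frac2{3\log2}\right)\le-k(1-\gamma)\frac Da.$$
Moreover, $\kappa b/b_s\sim\mathrm{Beta}(a,s)$, which gives
$$\mathbb P(b_s\le b)\ge\frac{(a-1)^s\kappa^{a-1}(1-\kappa)^s}{\Gamma(1+s)}\ge\frac{\delta^s}4.$$
Stopping on this event and using (12), we find $U(a,\kappa b)\ge(1-\gamma)(D/a)(k\delta^s/4-\delta)$. This is positive for a small absolute $\delta$. ∎

### 4.3 Proof of Theorem 2(ii)

We repeat the estimates of Section 3 with constants that do not depend on $a$. Put $r=a/b$, and regard $\Lambda$ as a function of $r$. The two indices equal $R=1$ at $r_0=a/\beta(a)$ and $r_1=a/\tilde\beta(a)$, and $\tilde G/G=r_1/r_0$.

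Suppose that $r\ge100$. Then $m\le1/2$, so $1/2\le\mathbb E(1-\mu)^+\le1$ and $\rho_-\le2\pi$. With $x=-\log\lambda$,
$$\mathbb E(\mu-1)^+=\frac{b^ae^{-b}}{\Gamma(a)}\int_0^\infty(1-e^{-x})e^{b(1-e^{-x})}e^{-(a-1)x}dx.$$
The integral is at least $1/(a(a-1))$, and its integrand is at most $xe^{-(a-1)x/2}$. Hence $\mathbb E_+x\le C$, and
$$\Lambda(r)\asymp a^{2-a}\Gamma(a)\,r^ae^{a/r},\qquad\log\Lambda(r)=a\log r+O(a).\tag{13}$$
The integrand is also $e^{-(a-1)x}$ times an increasing function, so $\rho_+(x\ge1/a)\ge1/e$.

In terms of rates, $K(\lambda,\lambda')=\lambda'/\lambda-1+\log(\lambda/\lambda')$. Since $\mathbb E_-\lambda\le2r$, we obtain $\bar K\le\log(2r)+C$.

Apply Proposition 2 with $w_0=w_1=1/4$, taking $\theta_0$ and $\theta_*$ to correspond to the rates $\sqrt r$ and $e^{-1/a}$. The two divergences are at least $\frac12\log r-1$ and $1/(3a^2)$, and
$$\rho_-(\lambda<\sqrt r)\le\frac{2(b\sqrt r)^a}{\Gamma(a+1)}\le2\left(\frac e{\sqrt r}\right)^a\le\frac C{a^2r}.$$
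The resulting rule has $\mathbb E_+N_\tau\ge1/(2e)$ and $\mathbb E_-N_\tau\le Cc/\log r$. Since $c\asymp1/H$, relations (4)–(6) and (8) give
$$\Lambda(r_0)\asymp H\ \text{ if }r_0>100,\qquad\Lambda(r_1)\asymp H\log r_1\ \text{ if }r_1>100.\tag{14}$$

Write $L=(\log H)/a$, and let $L_0$ be a large absolute constant. If $L\le L_0$, then (13) and (14) imply $r_1\le C$. Part (i) gives $\tilde G/G\le1+2r_1/a$. Together with Proposition 4, this shows that $(\tilde G/G)^a-1\asymp1$.

If $L>L_0$, the rounded rule at $r=100$ has ratio at least $kH>\Lambda(100)$, so $r_0>100$. By (13) and (14), $\log r_0\asymp\log r_1\asymp L$. For $S=a\log(r_1/r_0)$, the same relations give
$$S-a(1/r_0-1/r_1)=\log L+O(1).$$
The subtracted term lies in $[0,S/r_0]$. Thus $S=O(\log L)$, and since $r_0\ge e^{kL}$, that term is bounded. We conclude that $(\tilde G/G)^a=e^S\asymp L$. Proposition 4 gives $e^S\ge1+\delta$, so $e^S-1\asymp L$ as well. ∎

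## 5 AN EXAMPLE WITH MANY ALTERNATIVES

Suppose that there are infinitely many independent alternatives with the same prior. The *interpolated policy* samples an alternative with the largest interpolated index, breaking ties in favor of an untried one. Let $G_j$ and $\tilde G_j$ be the indices of an alternative after $j$ observations, and put $R=\tilde G$. The policy keeps each alternative for
$$\nu=\min\{j\ge1:\tilde G_j\le R\}$$
periods and never returns to it.

By renewal, the value of this policy is $H$ times the reward rate of $\nu$. The optimal value is $HG$. Indeed, restarting an optimal stopping rule attains this value, and no policy can profit when it is charged $G$ per observation (Weber 1992; see also Banks and Sundaram 1992). Let $\mathrm{eff}(\gamma)$ be the ratio of the two values.

**Theorem 3** Fix the prior and let $\gamma\to1$. Then
$$\begin{aligned}\mathrm{eff}(\gamma)&\to\frac{2n}{2n+1}&&\text{(Gaussian)},\\ \mathrm{eff}(\gamma)&\to\frac b{b+1}&&\text{(gamma-Poisson)},\\ \mathrm{eff}(\gamma)&\sim a\left(\frac a{\log H}\right)^{1-1/a}&&\text{(gamma-exponential, }a>1).\end{aligned}$$

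*Proof.* Write $I=I(R)$, $p=\mathbb P(\mu>R)$ and $\Delta=\mathbb E(\mu-R)^+$. Theorem 1 gives
$$\Delta\sim R/(HI).\tag{15}$$
By the table in Section 3, $Hp\to2n$, $Hp\to b$ and $Hp\sim(a-1)/I$ in the three models, respectively. The explicit prior densities also give the following facts in each model.

- We have $\log H=O(I)$, and the density of $\psi(\theta)$ on $\{\theta>0\}$ is at least $e^{-Cx}$ for $x\ge1$.
- For fixed small $\eta>0$, the interval $B=(\theta[I-3\eta],\theta[I+\eta])$ has prior probability at most $(C\eta+o(1))p$.
- We have $\mu[I+\eta]-R\ge k_\eta\Delta/p$ for some $k_\eta>0$.

Put $M=N_\nu-(1-\gamma)\in[0,1]$ and $T=\lceil I^3\rceil$. We show that $M$ can be replaced by the indicator of $\{\mu>R\}$.

*Step 1: a criterion for abandonment.* For $0\le\theta\le\theta_R<\theta'$, we have $K(\theta,\theta')\le\psi(\theta')$. When $\gamma$ is close to one, (7) therefore gives $N_\tau(\theta')\le3\psi(\theta')N_\tau(\theta)/c$ for every $\tau$. If $\tilde G_j>R$, some $\tau$ has reward rate above $R$ under the posterior. Dividing by the positive number $\inf_{[0,\theta_R]}N_\tau$, we obtain
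$$\int_0^{\theta_R}(R-\mu)\ell_j\,d\pi\le\frac3c\int_{\theta_R}^{\bar\theta}(\mu-R)\psi\,\ell_j\,d\pi.\tag{16}$$

Suppose that $1\le x<y<I$ and $X_j\le j\mu[x]$. Then $\ell_j$ decreases beyond $\theta[x]$, and (1) gives $\ell_j(\theta[y])\ge e^{j(\sqrt I-\sqrt y)^2}\ell_j(\theta_R)$. By (9) and (15), the right side of (16) is eventually at most $4R\,\ell_j(\theta_R)$. Restricting the left side to $(\theta[x],\theta[y])$ and using (1) again, we find
$$e^{j(\sqrt I-\sqrt y)^2-Cy}\,(y-x)\left(1-\sqrt{y/I}\right)\le5.$$
For large $I$, this fails at both $(j,x,y)=(1,\sqrt I,\sqrt I+1)$ and $(j,x,y)=(T,I-2\eta,I-\eta)$. Hence $\nu=1$ outside the event $A=\{X_1>\mu[\sqrt I]\}$, and $\nu\le T$ unless $X_T>T\mu[I-2\eta]$.

*Step 2: alternatives below the threshold.* Split the parameter range at $\theta[\sqrt I/4]$ and apply (2) and (3). This shows that $\mathbb P_\theta(A)$ has mean at most $Ce^{-k\sqrt I}$ under both $\pi$ and $\rho_-$. For $\theta\le\theta[I-3\eta]$, Step 1 and (2) give
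$$M(\theta)\le cT\,\mathbb P_\theta(A)+e^{-\eta^2I^2/4}.$$
The integral of $M$ over this range is thus $o(1/(HI))$ under both measures. Therefore
$$\mathbb E[M;\theta\le\theta[I-3\eta]]=o(p),\qquad\mathbb E[(R-\mu)M;\theta\le\theta[I-3\eta]]=o(\Delta).\tag{17}$$

*Step 3: alternatives above the threshold.* Define a comparison rule $\nu'$. It stops at time $1$ if $A$ fails. Otherwise, it stops at time $T$ if $X_T\le T\mu[I+\eta]$, and continues forever if not. Put $M'=N_{\nu'}-(1-\gamma)$.

The argument of Step 2 gives $\mathbb E[(R-\mu)^+M']=o(\Delta)$. By (2), $M'\to1$ uniformly on $\theta\ge\theta[I+2\eta]$. With (9), this yields
$$\mathbb E[(\mu-R)M']\ge(e^{-2n\eta}-o(1))\Delta.$$
Among integer-valued rules taking at least one observation, $\mathbb E[(\mu-R)N]$ is maximized by $\nu^*=\min\{j\ge1:G_j\le R\}$. Since $G_j\le\tilde G_j$, we have $\nu^*\le\nu$. Writing $M^*=N_{\nu^*}-(1-\gamma)$,
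$$\mathbb E[(\mu-R)^+M]\ge\mathbb E[(\mu-R)M^*]\ge\mathbb E[(\mu-R)M'].$$
As $\eta$ is arbitrary, $\mathbb E[(\mu-R)^+(1-M)]=o(\Delta)$. The third fact above then gives
$$\mathbb E[1-M;\theta\ge\theta[I+\eta]]=o(p).\tag{18}$$

*Step 4: the reward rate.* Combine (17), (18) and the bound on $\pi(B)$, and let $\eta\to0$. We obtain
$$\mathbb EM\sim p,\qquad\mathbb E[\mu M]=R\,\mathbb EM+\mathbb E[(\mu-R)M]\sim Rp+\Delta.$$
Since $m/H=o(Rp+\Delta)$, the reward rate of $\nu$ is equivalent to
$$\frac{Rp+\Delta}{1/H+p}\sim R\,\frac{Hp+1/I}{1+Hp}.$$
In the Gaussian and Poisson models, $R/G\to1$, which gives the first two limits. In the exponential model, the rate is equivalent to $aR/I$, while $R/G\sim I^{1/a}$ and $I\sim(\log H)/a$. ∎

The proof identifies the source of the loss. The interpolated policy sets its threshold as though an alternative could be rejected in a small fraction of a period. It must pay a full period for each rejection, and so spends too much of the horizon searching. In the Gaussian case this costs a fixed fraction of the reward, even though the error in the index tends to zero.

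The same conclusions hold with any finite number of alternatives that is at least $H^2$. During the first $H^2$ periods, the optimal and interpolated policies act as they would with an infinite supply. Later periods contribute at most $\sum_{j\ge H^2}\gamma^j(j+1)\mathbb E|\mu|=o(1)$.

## 6 CONCLUSION

We have measured the part of the error in Lévy interpolation that no numerical method for the PIDE can remove. Among regular families without negative jumps, with a fixed conjugate prior, this error vanishes over long horizons only in the Gaussian case. For exponential rewards it has a simple uniform order, and with many alternatives it can cost almost all of the attainable reward.

Our results concern the matching rate $c=-\log\gamma$, and do not rule out corrections that adjust $c$ to the knowledge state. The constants in Theorem 2 have not been optimized. Theorem 3 requires the number of alternatives to grow with the horizon, and makes no claim about a fixed number.
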